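# ADAPTIVE DENSITY DECONVOLUTION WITH SLOWLY MIXING SIGNAL AND ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the marginal density $g$ of a stationary sequence $(X_i)$ observed through $Z_i=X_i+\varepsilon_i$. The errors form a second stationary sequence, independent of the first, with known marginal density. The strong mixing coefficients of the two sequences are $O(k^{-a})$ and $O(k^{-b})$. For an estimator that uses neither these coefficients nor the smoothness of $g$, we prove an oracle inequality as soon as $a+b>1$, so that both sequences may have long memory. For Sobolev densities and errors of Laplace type, we find the exact minimax rate on this half-plane. For Laplace errors, among others, we determine up to its boundary the set of all $(a,b)$ for which the rate of the independent case is attainable. Our estimator attains that rate, without logarithmic loss, throughout the interior of this set.

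**Résumé.** Nous étudions la déconvolution d'une densité lorsque le signal et les erreurs sont deux suites fortement mélangeantes, d'exposants $a$ et $b$. Une inégalité d'oracle est obtenue dès que $a+b>1$, sans connaître les coefficients de mélange. Pour des erreurs de Laplace, nous calculons la vitesse minimax sur ce demi-plan et décrivons, à son bord près, la région où la vitesse du cas indépendant subsiste.

**Keywords and Phrases.** Adaptive estimation. Density deconvolution. Long memory. Median of means. Minimax lower bounds. Penalized contrast. Strong mixing.

## 1. Introduction

We observe $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where the sequences $X$ and $\varepsilon$ are independent of each other. The density $f$ of $\varepsilon_i$ is known, and the density $g$ of $X_i$ is to be estimated. Our question is how much serial dependence each sequence may have before the problem becomes harder than for independent data.

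For independent data, optimal rates go back to Fan (1991), and adaptive estimators to Pensky and Vidakovic (1999) and Comte, Rozenholc and Taupin (2006). Masry (1993) studies non-adaptive kernel estimators under mixing.

Our starting point is the paper of Comte and Taupin, cited as [CT], where both sequences are dependent. Their Theorem 3.2 is an oracle inequality for a penalized projection estimator. It requires $\beta$-mixing coefficients of order $k^{-c}$ with $c>4$. Its penalty contains sums of these unknown coefficients, and in general the supremum of the unknown density of $Z_i$.

The closest later work is Comte, Dedecker and Taupin (2008), who remove the mixing coefficients from the penalty when the errors are i.i.d. For super smooth errors they only need summable coefficients. For ordinary smooth errors of order $\gamma$, their inequality with remainder $O(1/n)$ needs a $\beta$-mixing exponent larger than $1+(2\gamma+3)/(2\gamma+1)$, and under weaker conditions their remainder grows with the largest dimension in the collection. They also observe that i.i.d. errors do not amplify the dependence of $X$, so that non-summable coefficients can be harmless. Kulik (2008) gives pointwise, non-adaptive results for long memory linear signals, again with i.i.d. errors.

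Without errors, data-driven procedures for mixing sequences are studied by Lerasle (2011), Asin and Johannes (2016) and Ammous, Dedecker and Duval (2023). Upper bounds under long memory appear in Dedecker and Merlevède (2016) and, for other learning problems, in Deb and Mukherjee (2024). We know of no lower bound for density deconvolution that reflects the mixing rates.

We obtain three results.

1. The risk bound of [CT] is attained under strong mixing instead of $\beta$-mixing, by an estimator containing no unknown quantity. For ordinary smooth errors, and for Gaussian or Cauchy errors, the condition $c>4$ becomes $c>1$.
2. The same estimator satisfies an oracle inequality when the mixing exponents $a$ of $X$ and $b$ of $\varepsilon$ only satisfy $a+b>1$.
3. For Sobolev smoothness $\alpha$, Laplace-type errors of order $\gamma$ and $a+b>1$, the minimax risk has the exact order
$$n^{-\frac{2\alpha}{2\alpha+2\gamma+1}}+n^{-\frac{2a}{1+a}\cdot\frac{2\alpha}{2\alpha+1}}+n^{-\frac{2b}{1+b}\cdot\frac{\alpha}{\gamma}}+n^{-a}+n^{-b}.\tag{1}$$
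If $\gamma\ge2$ and $a+b<1$, no estimator attains the first term.

Several tools are borrowed. The contrast is that of [CT], and shrinkage by frequency blocks is classical (Cavalier and Tsybakov (2002)). Medians of means are due to Nemirovski and Yudin (1983). See Hsu and Sabato (2016) for the metric version, and Lerasle and Oliveira (2011) and Lovas and Tukora (2026) for mixing data. Variances are estimated by batch means (Carlstein (1986)).

Section 2 sets out the model and the estimator, and Section 3 states the results. Proofs are in Section 4 and auxiliary lemmas in Section 5.

## 2. Description of the problem

### 2.1. Model and Assumptions

We write $t^*(u)=\int e^{\mathrm iux}t(x)dx$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L_2(\mathbb R)$. Two assumptions are always in force.

**A1** The sequences $(X_i)_{i\in\mathbb Z}$ and $(\varepsilon_i)_{i\in\mathbb Z}$ are strictly stationary and independent of each other.

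**A2** The densities $g$ and $f$ are square integrable, and $f^*$ has no zero.

Explicit rates use the next condition, where $B>0$ if $\delta>0$ and $B=0$ if $\delta=0$.

**A3** $|f^*(u)|\ge A_0(1+u^2)^{-\gamma/2}e^{-B|u|^\delta}$ for some $A_0>0$ and $\gamma,\delta\ge0$.

When $\delta=0$, **A2** forces $\gamma>1/2$. The last condition is only used for lower bounds.

**A4** Condition **A3** holds with $\delta=0$ and $\gamma>1$. Outside a compact set, $f^*$ is smooth and $|(f^*)^{(k)}(u)|\le C_k|u|^{-\gamma-k}$ for all $k\ge0$. The function $f$, which is then continuous, satisfies $f(0)>0$.

Examples are $f^*(u)=(1+u^2)^{-\gamma/2}$, $\gamma>1$. The Laplace law has $\gamma=2$.

Let $\bar\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,G\in\mathcal G}|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|$, and fix $C_0>0$. A stationary sequence $(\xi_i)$ *has exponent* $a$ if
$$\bar\alpha\big(\sigma(\xi_i,i\le0),\sigma(\xi_i,i\ge k)\big)\le C_0k^{-a},\qquad k\ge1.$$
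This is implied by the same bound on the $\beta$-mixing coefficients. Put
$$e_a(n)=\begin{cases}n^{-1/2}&\text{if }a>1,\\ (\ln(2n)/n)^{1/2}&\text{if }a=1,\\ n^{-a/(1+a)}&\text{if }0<a<1.\end{cases}$$
Table 1 lists three dependence conditions. It attaches to each of them two numbers $c>1$, $d>0$ and a function $\Psi_n$.

| | Condition | $c$ | $d$ | $\Psi_n(u)$ |
|---|---|---|---|---|
| **M1** | $Z$ has exponent $c>1$ | $c$ | $c$ | $0$ |
| **M2** | $X,\varepsilon$ have exponents $a>0$, $b>1$ | $b$ | $a\wedge b$ | $e_a(n)^2$ |
| **M3** | $X,\varepsilon$ have exponents $a,b>0$, with $a+b>1$ | $a+b$ | $a\wedge b$ | $e_a(n)^2+e_b(n)^2\lvert g^*(u)/f^*(u)\rvert^2$ |

Table 1. The dependence conditions.

### 2.2. The projection spaces and the estimators

For a bounded symmetric set $I$ of frequencies, let $S_I$ be the space of real square integrable functions with spectrum in $I$. Let $g_I$ be the projection of $g$ on $S_I$, and write $g_{[D]}=g_{[-D,D]}$. Define $Y_i\in S_I$ by
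$$Y_i^*(u)=\mathbb 1_I(u)\frac{e^{\mathrm iuZ_i}}{f^*(u)},\qquad\text{so that}\quad \mathbb EY_i=g_I,\quad \|Y_i\|^2=\Delta_I:=\frac1{2\pi}\int_I|f^*|^{-2}.$$
The mean $\bar Y_{\mathcal B}$ over a block $\mathcal B$ of indices minimizes on $S_I$ the contrast $\gamma_{\mathcal B}(t)=\|t\|^2-2\langle t,\bar Y_{\mathcal B}\rangle$.

*The preliminary estimator.* Let $\ell_0=\lfloor n/20\rfloor$. Compute $\bar Y_{\mathcal B}$ on the five blocks $\{2(l-1)\ell_0+1,\dots,(2l-1)\ell_0\}$, $l=1,\dots,5$. Around each of these five means, take the smallest closed ball containing three of them. Let $\check g_I$ be the centre of the ball of least radius (the first one in case of ties).

*The bands.* Choose a known even function $w\ge|f^*|^{-2}$, nondecreasing on $[0,\infty)$. One may always take $w(u)=\max_{|v|\le|u|}|f^*(v)|^{-2}$. Under **A3**, unless otherwise stated, we take
$$w(u)=A_0^{-2}(1+u^2)^\gamma e^{2B|u|^\delta}.\tag{2}$$
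Put $\Gamma(D)=\pi^{-1}\int_0^Dw$, and define $D_j$ by $\Gamma(D_j)=2^j$. The bands are $I_1=[-D_1,D_1]$ and $I_j=\{D_{j-1}<|u|\le D_j\}$ for $j\ge2$. Thus $\Delta_{I_j}\le2^j$.

*The final estimator.* Let $J=\lfloor\log_2n\rfloor$ and $q=\lceil e^{\sqrt{\ln n}}\rceil$. For each $j\le J$, work in $S_{I_j}$ and set
$$t_j=\check g_{I_j}/\|\check g_{I_j}\|\quad(0/0=0),\qquad\tau_j^2=2^j/n,\qquad K_j=2j+3,\qquad\ell_j=\lfloor n/(4K_j)\rfloor.$$
The coefficient of $g$ in the direction $t_j$ is estimated on the blocks
$$\mathcal B_{j,l}=10\ell_0+\{2(l-1)\ell_j+1,\dots,(2l-1)\ell_j\},\qquad l=1,\dots,K_j.$$
In $\mathcal B_{j,l}$, form $k_j=\lfloor\ell_j/q\rfloor$ consecutive batches of length $q$. Let $T_1,\dots,T_{k_j}$ be the sums of the $Y_i$ over these batches, and $\bar T$ their mean. Set
$$\hat\Lambda_{j,l}=\frac1{k_jq}\sum_{i=1}^{k_j}(T_i-\bar T)\otimes(T_i-\bar T),\qquad r_{j,l}=\tau_j+20\sqrt{\langle\hat\Lambda_{j,l}t_j,t_j\rangle/\ell_j},$$
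$$x_{j,l}=\operatorname{Argmin}_{x\in\mathbb R}\big[\gamma_{\mathcal B_{j,l}}(xt_j)+2r_{j,l}|x|\big].$$
In other words, $x_{j,l}$ is $\langle t_j,\bar Y_{\mathcal B_{j,l}}\rangle$ soft-thresholded at level $r_{j,l}$. Let $\hat x_j$ be the median of $x_{j,1},\dots,x_{j,K_j}$, clipped to $[-\ln n,\ln n]$. Our estimator is
$$\tilde g=\sum_{j=1}^J\hat x_jt_j.$$
We put $\tilde g=0$ if $n$ is too small for this construction.

### 2.3. The aim of the study

For independent data, projection at frequency $D$ has risk at most $\|g-g_{[D]}\|^2+\Gamma(D)/n$. We want $\tilde g$ to mimic the best $D$, and we want to know the unavoidable cost of dependence.

Put $U_i(u)=e^{\mathrm iuX_i}-g^*(u)$ and $V_i(u)=e^{\mathrm iu\varepsilon_i}-f^*(u)$. On $I$,
$$Y_i^*-g^*=\frac{U_iV_i}{f^*}+U_i+\frac{g^*V_i}{f^*}.\tag{3}$$
Only the first term is fully amplified by $1/f^*$. Its memory is governed by the *product* of the two mixing coefficients, which is summable when $a+b>1$. The other two terms may have long memory, but the second is not amplified and the third is damped by $g^*$. The function $\Psi_n$ measures their size.

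## 3. The results

### 3.1. The oracle inequality

Define $p_I(n)^2=(2\pi)^{-1}\int_I\Psi_n$ and
$$\lambda_j=\Big(1\wedge\frac{w(D_j)}{2^j}\Big)^{1-1/c},\qquad R_n=\sum_{j=1}^J\Big((\ln n)^2p_{I_j}(n)^2-\frac{2^j}n\Big)_+.$$

**Theorem 3.1.** *Assume **A1**, **A2** and one of **M1**, **M2**, **M3**. For all $n\ge2$,*
$$\mathbb E\|\tilde g-g\|^2\le\inf_{m\ge1}\Big[\|g-g_{[D_m]}\|^2+C\frac{\Gamma(D_m)}n(1+m\lambda_m)\Big]+CR_n+C\frac{(\ln n)^{6+d}}{n^d}.\tag{4}$$
*The constant $C$ depends only on $C_0$, the mixing exponents and upper bounds for $\|g\|$ and $\|f\|$. In particular it does not depend on $w$.*

**Corollary 3.1.** *Assume **A1**–**A3** and **M1**, and let $\omega=\big(\delta-(1-\delta)_+(1-1/c)\big)_+$. Then*
$$\mathbb E\|\tilde g-g\|^2\le\inf_{D\ge1}\Big[\|g-g_{[D]}\|^2+C\,\frac{D^{2\gamma+1-\delta+\omega}e^{2BD^\delta}}n\Big],\tag{5}$$
*where $C$ now also depends on the constants in **A3**. Under **M2** or **M3**, the same bound holds with the last two terms of (4) added.*

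**Remark 3.1.** The factor $D^\omega$ is the loss with respect to the variance. In [CT] its exponent is $\delta\wedge(3\delta-1)_+/2$, which is our $\omega$ at $c=2$. Hence $\tilde g$ attains the bound of Theorem 3.2 of [CT] for every strong mixing exponent $c\ge2$, and for every $c>1$ if $\delta=0$ or $\delta\ge1$. The constant in front of the bias is one. For $c>2$ the loss is strictly smaller when $1/3<\delta<1$, and it vanishes for $\delta\le(c-1)/(2c-1)$. Stationarity is also used in [CT], through the variance inequality in their Appendix.

**Remark 3.2.** A band contributes to $R_n$ only if its long memory noise, up to a logarithm, exceeds its variance bound for independent data. For super smooth errors under **M2**, we have $D_J=O((\ln n)^{1/\delta})$. Both remainders in (4) are then at most $n^{-(a\wedge1)}$ times a power of $\ln n$.

### 3.2. The minimax rates

Here $\delta=0$. Fix $\alpha,A>0$. Let $\mathcal P(\alpha,a,b)$ be the set of laws of $(X,\varepsilon)$ satisfying **A1**, with error density $f$, with exponents $a$ and $b$, and with
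$$\int|g^*(u)|^2(1+u^2)^\alpha du\le A.\tag{6}$$
Let $\mathcal R_n=\inf_{\hat g}\sup_{\mathcal P(\alpha,a,b)}\mathbb E\|\hat g-g\|^2$, the infimum being over all estimators. Put
$$s=\alpha+\tfrac12,\qquad\kappa=\max\Big\{2(s+\gamma),\ s+\frac sa,\ \gamma+\frac\gamma b\Big\},\qquad z_0=\frac sa\wedge\frac\gamma b.$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $n$.

**Theorem 3.2.** *Assume **A2** and **A3** with $\delta=0$, and let $a,b>0$.*

1) *We have $\mathcal R_n\lesssim n^{-2\alpha/\kappa}+n^{-(a\wedge b)}+e_{a+b}(n)^{2\alpha/(s+\gamma)}$.*

2) *Under **A4**, $\mathcal R_n\gtrsim n^{-2\alpha/\kappa}+n^{-(a\wedge b)}$. Consequently, if $a+b>1$,*
$$\mathcal R_n\asymp n^{-2\alpha/\kappa}+n^{-(a\wedge b)},$$
*which is the rate (1).*

3) *Under **A4**, if $a+b<1$ and $bz_0>1$, then $\mathcal R_n\gtrsim n^{-2\alpha/\kappa'}$, where $\kappa'=2(s+\gamma)+(1-a-b)z_0$.*

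*The lower bounds remain true if the exponents refer to $\beta$-mixing coefficients.*

The rate for independent data is $n^{-\alpha/(s+\gamma)}$. Consider the four conditions
$$a\ge\frac s{s+2\gamma},\qquad b\ge\frac\gamma{\gamma+2s},\qquad a\wedge b\ge\frac\alpha{s+\gamma},\qquad a+b\ge1.\tag{7}$$

**Corollary 3.2.** *Assume **A2** and **A3** with $\delta=0$.*

1) *If the four inequalities (7) are strict, then $\sup_{\mathcal P(\alpha,a,b)}\mathbb E\|\tilde g-g\|^2\lesssim n^{-\alpha/(s+\gamma)}$. The estimator uses none of $\alpha,A,a,b,C_0$.*

2) *Assume **A4**. If one of the first three inequalities fails, or if $\gamma\ge2$ and the fourth fails, then $\mathcal R_n$ exceeds $n^{-\alpha/(s+\gamma)}$ by a positive power of $n$.*

3) *Let $a,b$ be known, with $a+b>1$. Build $\tilde g$ with the function $w$ of (2) replaced by*
$$w_n(u)=w(u)+n(\ln n)^2\Big[e_a(n)^2+e_b(n)^2w(u)\mathbb 1_{|u|>e_b(n)^{-1/\gamma}}\Big].$$
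*Then $\tilde g$ attains (1) up to a power of $\ln n$, for all $\alpha$ and $A$.*

**Remark 3.3.** Take Laplace errors and $\alpha=1$. The rate $n^{-2/7}$ is reached adaptively when $a>2/7$, $b>2/5$ and $a+b>1$. No estimator reaches it if one of these inequalities is strictly reversed. By comparison, [CT] needs an exponent above $4$. Theorem 5.2 of Comte, Dedecker and Taupin (2008) needs i.i.d. errors and $a>12/5$.

**Remark 3.4.** The second term of (1) is the rate of direct density estimation from $n^{2a/(1+a)}$ observations. The third has the form met when $f$ is unknown and is learnt from $n^{2b/(1+b)}$ pure errors (Neumann (1997), Johannes (2009)). Long memory in the errors thus acts like partial ignorance of their law. The last two terms come from rare samples in which one sequence never leaves an atypical regime.

**Remark 3.5.** For $a+b\le1$, our bounds match if the last term in part 1) of Theorem 3.2 does not dominate. They also match if $a+b<1$ and $s/a=\gamma/b$. In the other cases with $a+b\le1$, we do not determine the exact rate. We do not claim that $\omega$ in (5) is optimal.

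## 4. Proofs

The *underlying sequence* is $Z$ under **M1**, and $(X,\varepsilon)$ otherwise. Its natural filtration is $(\mathcal F_i)$. It has exponent $d$, with constant $2C_0$, because $\bar\alpha$ is subadditive over independent sequences (Bradley (2005), Section 5). We identify elements of $S_I$ with their Fourier transforms on $I$.

### 4.1. The preliminary estimator

Write $Y_i-g_I=W_i+W_i'$, where $W'_i=0$ under **M1**, $W'_i=U_i$ under **M2**, and $W'_i=U_i+g^*V_i/f^*$ under **M3**.

**Lemma 4.1.** *The following hold with constants independent of $I$. Under **M3** they do not require $a+b>1$.*

(i) *$\|W_i\|\le4\Delta_I^{1/2}$, and $\mathbb E\|\mathbb E(W_k|\mathcal F_0)\|\lesssim\Delta_I^{1/2}(k+1)^{-c}$ for $k\ge0$.*

(ii) *$\mathbb E(W_i\otimes W_k')=0$ for all $i,k$.*

(iii) *$\mathbb E\|\ell^{-1}\sum_{i=1}^\ell W_i'\|\lesssim p_I(\ell)$. If $q^2\le\ell$, then $\mathbb E\|\sum_{i=1}^qW_i'\|^2\lesssim q\ell\,p_I(\ell)^2$.*

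(iv) *For $L>0$ and $n\ge20$,*
$$\mathbb E\big(\|\check g_I-g_I\|\wedge L\big)^2\lesssim e_c(n)^2\Delta_I+p_I(n)^2+L^2n^{-d}.$$

**Proof.** (i) The norm bound is clear. Under **M1**, the second bound is Lemma 5.1.

Otherwise, let $\tilde U$ and $\tilde V$ be the conditional expectations of $U_k$ given $(X_i)_{i\le0}$ and of $V_k$ given $(\varepsilon_i)_{i\le0}$. Lemma 5.1 gives
$$\mathbb E\|\tilde V/f^*\|\lesssim\Delta_I^{1/2}(k+1)^{-b}.$$
Under **M2**, $W_k=e^{\mathrm iuX_k}V_k/f^*$. By **A1**, $|\mathbb E(W_k|\mathcal F_0)|\le|\tilde V/f^*|$ at each frequency, and (i) follows.

Under **M3**, (3) and **A1** give $\mathbb E(W_k|\mathcal F_0)=\tilde U\tilde V/f^*$. For fixed $v\in S_I$, Lemma 5.1 applied to the pointwise product $U_kv$ gives $\mathbb E\|\tilde Uv\|\lesssim(k+1)^{-a}\|v\|$. Since $\tilde U$ and $\tilde V$ are independent, we may take $v=\tilde V/f^*$ and integrate. This yields the exponent $a+b$.

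(ii) Under **M2** and **M3**, $W_i$ is centred given the whole sequence $X$. Under **M3** it is also centred given the whole sequence $\varepsilon$.

(iii) Apply Lemmas 5.1 and 5.2 to $U_i$ and to $g^*V_i/f^*$, using $|U_i|,|V_i|\le2$. For the second bound, note that $\sum_{k\le q}k^{-a}\lesssim\ell e_a(\ell)^2$ when $q^2\le\ell$.

(iv) By (i), (iii) and Lemma 5.2, each of the five means has expected distance to $g_I$ at most $y=C(e_c(n)\Delta_I^{1/2}+p_I(n))$. Suppose three of them lie within $x$ of $g_I$. Then the selected ball has radius at most $2x$ and contains one of these three, so $\|\check g_I-g_I\|\le3x$. By Markov's inequality and Lemma 5.3,
$$\mathbb P(\|\check g_I-g_I\|>3x)\le32(y/x)^3+Cn^{-d}.$$
Integrating this tail bound gives (iv). ∎

### 4.2. Proof of Theorem 3.1

Since $\|\tilde g\|^2\le J(\ln n)^2$, bounded values of $n$ are covered by enlarging $C$. We take $n$ large, so that in particular $\|g\|\le\ln n$ and $q^2\le\ell_J$. All $o(\cdot)$ terms below are uniform in $j\le J$ and in $w$.

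In Steps 1 to 3 we fix $j$ and drop it from the notation. Put $p=p_I(\ell)$ and $\mu=\langle t,g\rangle$. We have $n/\ell\lesssim j\lesssim\ln n$, and $Ne_a(N)^2$ is nondecreasing in $N$. Hence
$$2^j/\ell\lesssim j\tau^2,\qquad p_I(n)^2\lesssim p^2\lesssim j\,p_I(n)^2.\tag{8}$$
The loss in the band is
$$L_j:=\|\hat xt-g_I\|^2=(\|g_I\|^2-\mu^2)+(\hat x-\mu)^2.\tag{9}$$
The first term is the squared distance from $g_I$ to $\mathbb Rt$, which contains both $0$ and $\check g_I$. So Lemma 4.1 (iv) gives
$$\mathbb E(\|g_I\|^2-\mu^2)\lesssim\tau^2+p^2+n^{-d}.\tag{10}$$

*Step 1: covariance operators.* Let $\xi$ and $\xi'$ be the means of $W_i$ and $W_i'$ over a block $\mathcal B_{j,l}$, and let $\Sigma=\mathbb E(\xi\otimes\xi)$. Put $T_i^\circ=T_i-qg_I$ and $\Lambda=q^{-1}\mathbb E(T_1^\circ\otimes T_1^\circ)$. By Lemma 4.1 (ii), $\Lambda=\Lambda_0+\Lambda_1$, where the nonnegative operators $\Lambda_0$ and $\Lambda_1$ come from $W$ and $W'$. Lemmas 4.1 and 5.2 give
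$$\operatorname{tr}\Sigma+\operatorname{tr}\Lambda_0/\ell\lesssim j\tau^2,\qquad\operatorname{tr}\Lambda_1/\ell\lesssim p^2.\tag{11}$$

For a unit vector $v\in S_I$, let $\varrho(k)=\mathbb E\langle v,W_0\rangle\langle v,W_k\rangle$. The density of $Z_0$ is bounded by $\|g\|\|f\|$. By Lemma 4.1 (ii) and Plancherel's formula,
$$|\varrho(k)|\le\varrho(0)\le\mathbb E\langle v,Y_0\rangle^2\le\|g\|\|f\|\,w(D_j).$$
Lemma 5.2 also gives $|\varrho(k)|\lesssim2^j(1+|k|)^{-c}$. Summing the smaller of the two bounds, we get $\sum_k|\varrho(k)|\lesssim2^j\lambda$. Therefore
$$\|\Lambda\|_{\rm op}/\ell\lesssim j\lambda\tau^2+p^2.\tag{12}$$
With $c'=\min(c-1,1)/2$, we also have
$$|\ell\langle\Sigma v,v\rangle-\langle\Lambda_0v,v\rangle|\le\sum_k\Big(1\wedge\frac{|k|}q\Big)|\varrho(k)|\lesssim2^jq^{-c'}.$$
Since $q^{-c'}\ln n\to0$, it follows that for large $n$
$$\Sigma\le\Lambda/\ell+10^{-4}\tau^2\,\mathrm{Id}.\tag{13}$$

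Next,
$$\hat\Lambda=\frac1{k_jq}\sum_iT_i^\circ\otimes T_i^\circ-\frac1q\bar T^\circ\otimes\bar T^\circ.$$
The sequence of batches has exponent $d$, and $\|T_i^\circ\|\le2q2^{j/2}$. Apply Lemmas 5.1 and 5.2 to $T_i^\circ$, and to the centred variables $T_i^\circ\otimes T_i^\circ-q\Lambda$ in the space of Hilbert–Schmidt operators. With $d'=d\wedge\frac12$, this gives
$$\mathbb E\|\hat\Lambda-\Lambda\|_{\rm HS}/\ell\lesssim j\tau^2q\,k_j^{-d'/2}=o(\tau^2),\qquad\mathbb E\operatorname{tr}\hat\Lambda\le\operatorname{tr}\Lambda.\tag{14}$$

*Step 2: a bound valid in every band.* Soft thresholding gives
$$|x_{j,l}-\mu|\le H_l:=\|\xi\|+\|\xi'\|+\tau+20\sqrt{\operatorname{tr}\hat\Lambda/\ell}.$$
The variable $H_l$ depends only on block $l$. By (11) and (14), $\mathbb EH_l\le y$, where $y^2=C(j\tau^2+p^2)$.

Clipping does not increase the distance to $\mu$. So if $|\hat x-\mu|>x$, more than half of the $H_l$ exceed $x$. Put $\zeta=C(\ln n)^2\ell^{-d}$, with $C$ large. Lemma 5.3 yields
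$$\mathbb P(|\hat x-\mu|>x)\le(4y/x)^{K/2}+K\zeta.\tag{15}$$
Since $K\ge5$ and $|\hat x-\mu|\le2\ln n$,
$$\mathbb E(\hat x-\mu)^2\lesssim j\tau^2+p^2+K\zeta(\ln n)^2.\tag{16}$$

*Step 3: quiet bands.* Call the band *quiet* if $p\le\eta_0\tau$. By Lemma 4.1 (iii), we can fix $\eta_0>0$ so small that $\mathbb P(\|\xi'\|>\tau/2)\le1/400$ in a quiet band. In such a band, call a block *good* if
$$\|\xi'\|\le\tau/2,\qquad\|\xi\|\le\tau\ln n,\qquad\|\hat\Lambda-\Lambda\|_{\rm HS}/\ell\le10^{-4}\tau^2,\tag{17}$$
and
$$\langle t,\xi\rangle^2\le400\langle\Sigma t,t\rangle+\tau^2/8.\tag{18}$$

On a good block, (13) gives $\langle t,\xi\rangle^2\le400\langle\hat\Lambda t,t\rangle/\ell+\tau^2/4$. Hence $|\langle t,\xi+\xi'\rangle|\le r_{j,l}$, so $x_{j,l}$ lies between $0$ and $\mu$ and within $2r_{j,l}$ of $\mu$. By (12) and (17), $r_{j,l}^2\lesssim\tau^2(1+j\lambda)$. On the event $\Omega$ that more than half of the blocks are good, the median therefore satisfies
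$$(\hat x-\mu)^2\le\mu^2\wedge C\tau^2(1+j\lambda).\tag{19}$$

We now bound $\mathbb P(\Omega^c)$. Condition (17) depends only on the block. By (11) and (14), it fails with probability at most $1/400+o(1)$.

Condition (18) involves the random direction $t$. Let $\mathcal G$ be the past up to the end of the preceding block, which for $l=1$ is the fifth preliminary block. Then $t$ is $\mathcal G$-measurable. Put $Q=(\xi\otimes\xi)\mathbb 1_{\|\xi\|\le\tau\ln n}$. Since $\mathbb EQ\le\Sigma$, the conditional Markov inequality gives
$$\mathbb P\big(\|\xi\|\le\tau\ln n\text{ and (18) fails}\,\big|\,\mathcal G\big)\le\frac1{400}+\frac8{\tau^2}\|\mathbb E(Q|\mathcal G)-\mathbb EQ\|_{\rm HS}.$$
As $\|Q\|_{\rm HS}\le\tau^2(\ln n)^2$, Lemma 5.1 bounds the mean of the last term by $C(\ln n)^2\ell^{-d}$. Thus the events "block $l$ is not good" satisfy the hypothesis of Lemma 5.3 with $\varpi=1/100$, and
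$$\mathbb P(\Omega^c)\le5^{-K}+K\zeta.$$
Together with (15), this gives
$$\begin{aligned}\mathbb E(\hat x-\mu)^2\mathbb 1_{\Omega^c}&\le\int_0^{2\ln n}2x\Big[5^{-K}\Big(1\wedge\frac{100y}x\Big)^{K/2}+K\zeta\Big]dx\\&\lesssim\epsilon_j:=5^{-K}j\tau^2+K\zeta(\ln n)^2.\end{aligned}\tag{20}$$

*Step 4: summation.* Since $K_j=2j+3$,
$$\sum_{j\le J}\epsilon_j\lesssim n^{-1}+(\ln n)^{6+d}n^{-d}.$$
In a quiet band, (9), (10), (19) and (20) give the two bounds
$$\mathbb EL_j\le C\tau_j^2(1+j\lambda_j)+C\epsilon_j,\qquad\mathbb EL_j\le\|g_{I_j}\|^2+C\epsilon_j.\tag{21}$$
In any other band, (8) gives $\tau_j^2\lesssim(\ln n)p_{I_j}(n)^2$, so that $\tau_j^2\le\frac12(\ln n)^2p_{I_j}(n)^2$ for large $n$. Then (8), (10) and (16) give
$$\mathbb EL_j\lesssim(\ln n)^2p_{I_j}(n)^2+\epsilon_j\le2\big((\ln n)^2p_{I_j}(n)^2-\tau_j^2\big)_++\epsilon_j.$$

Now $\|\tilde g-g\|^2=\sum_{j\le J}L_j+\|g-g_{[D_J]}\|^2$. Fix $m\le J$. For quiet bands, use the first bound of (21) if $j\le m$ and the second if $j>m$. Since $2^j\lambda_j=2^{j/c}(2^j\wedge w(D_j))^{1-1/c}$ and $w$ is nondecreasing,
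$$\sum_{j\le m}2^j(1+j\lambda_j)\lesssim2^m(1+m\lambda_m).$$
This proves the bound in (4) for $m\le J$. For $m>J$ we have $\Gamma(D_m)/n\ge1$, and the bound follows from the case $m=1$. ∎

### 4.3. Proof of Corollary 3.1

Given $D\ge1$, let $m$ be the least index with $D_m\ge D$. Since $w\ge1$ is nondecreasing, we have $D_1\le2\pi$ and $D_{j+1}\le2D_j$. Hence $D_m\asymp D$ and $2^m\lesssim\Gamma(D)$.

For the function (2), $\Gamma(D)\asymp D^{1-\delta}w(D)$ on $[1,\infty)$. Therefore
$$\lambda_m\asymp D^{-(1-\delta)_+(1-1/c)},\qquad m\lesssim D^\delta+\ln D.$$
This gives $1+m\lambda_m\lesssim D^\omega$, also when $\delta=0$. Under **M1**, $R_n=0$ and the last term of (4) is $O(1/n)$. ∎

### 4.4. Proof of Theorem 3.2: the upper bound

Write $e_a$ for $e_a(n)$. The definition of $e_a$ gives
$$D_*:=\min\{n^{1/(2s+2\gamma)},e_a^{-1/s},e_b^{-1/\gamma}\}\asymp n^{1/\kappa},\qquad e_b^2\lesssim n^{-b}+D_*^{-2\alpha}.\tag{22}$$
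By (6), for $D\ge1$,
$$\|g-g_{[D]}\|^2\lesssim D^{-2\alpha},\qquad\int_{-D}^D|g^*/f^*|^2\lesssim1+D^{2\gamma-2\alpha}.\tag{23}$$
Project $\check g_{[-D,D]}$ on the centred ball of radius $\sqrt A$ in $\mathbb L_2$, which contains $g$. By Lemma 4.1 (iv), the risk of this estimator is at most a constant times
$$D^{-2\alpha}\big(1+e_{a+b}^2D^{2s+2\gamma}+e_a^2D^{2s}+e_b^2D^{2\gamma}\big)+e_b^2+n^{-(a\wedge b)}.$$
Take $D=D_*\wedge e_{a+b}^{-1/(s+\gamma)}$ and use (22). ∎

### 4.5. Proof of Theorem 3.2: the lower bounds

The letters $p,q,r$ are reassigned in this subsection. We write $\eta$ for small positive constants, and take $n$ large.

We use Assouad's lemma in the following form (see Tsybakov (2009), Section 2.7). Let $g_\theta=\bar g+\sum_{k\le M}\theta_k\chi_k$, $\theta\in\{-1,1\}^M$, with orthogonal $\chi_k$. Suppose that the laws of the sample are at total variation distance at most $1-\varpi$ whenever the parameters differ in one coordinate. Then the maximal risk of any estimator is $\gtrsim\varpi\sum_k\|\chi_k\|^2$.

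*Step 1: building blocks.* Fix an even integer $N>\kappa+1$, with also $N>\kappa'+1$ for part 3). For a function $\chi$, write $\chi_D(x)=D\chi(Dx)$. We need four functions.

- $\psi$ is a density with spectrum in $[-1,1]$ and $\psi(x)\asymp(1+|x|)^{-N}$. To get one, convolve the densities proportional to $(1+|x|)^{-N}$ and to $(\sin(x/N)/x)^N$.
- $g_0=\psi_{1/L}$, with $L\ge1$ so large that the integral in (6) is at most $A/4$.
- $\phi$ is a nonzero multiple of Meyer's wavelet (Meyer (1990)) with $|\phi|\le\psi$. It is a Schwartz function with spectrum in $\{2\le|u|\le9\}$, and its integer translates are orthogonal.
- $\Phi$ is a real Schwartz function with spectrum in $\{1\le|u|\le10\}$, and $\Phi^*=1$ on $\{2\le|u|\le9\}$.

By **A4**, all derivatives of $v\mapsto f^*(Dv)$ are $O(D^{-\gamma})$ on $\{1\le|v|\le10\}$. Integrating by parts $N$ times in the inversion formula, we get for large $D$
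$$|f*\phi_D|+|f*\Phi_D|\le C_*D^{-\gamma}\psi_D.\tag{24}$$
Fix $x_0>0$ such that $f\ge f(0)/2$ on $[-x_0,x_0]$.

A *refresh chain* with time scale $q\ge1$ is a stationary Markov chain on a finite set containing $0$. At each step, with probability $1/q$, it draws a new state from its stationary law. Otherwise it stays where it is. If the nonzero states have total mass $p$, its $\beta$-mixing coefficients satisfy, for every $a>0$,
$$\beta_k\le2p(1-1/q)^k\le2p(aq/k)^a.\tag{25}$$
Given the chain, we *emit* independent variables whose densities depend on the current state. The emitted sequence also satisfies (25). It has exponent $a$ as soon as $pq^a$ is small enough.

*Step 2: the term $n^{-\alpha/(s+\gamma)}$.* This is the classical argument for independent data. Let $D=\lceil n^{1/(2s+2\gamma)}\rceil$ and
$$g_\theta(x)=g_0(x)+\eta D^{-\alpha}\sum_{k=1}^D\theta_k\phi(Dx-k).$$
We have $\sum_{k\le D}|\phi(Dx-k)|\lesssim(1+|x|)^{-N}$. So for small $\eta$, $g_\theta$ is a density with $g_\theta\ge g_0/2$, and it satisfies (6).

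Moreover $g_0*f\gtrsim(1+|x|)^{-N}$, and $1+|x|\le2(1+|Dx-k|)$. By (24), the $\chi^2$ divergence between neighbouring densities $g_\theta*f$ is $\lesssim\eta^2D^{-2\alpha-2\gamma-1}\le\eta^2/n$. Assouad's lemma gives $\mathcal R_n\gtrsim D^{-2\alpha}$.

*Step 3: the terms $n^{-a}$ and $n^{-b}$.* Take i.i.d. errors and $g_\pm=(1-\eta)g_0+\eta(\psi\pm\phi)$. Drive $X$ by a two-state refresh chain with $q=n$ and $p=\eta n^{-a}$. Emit $g_0$ in state $1$, and $(g_\pm-pg_0)/(1-p)$ in state $0$. With probability at least $p/e$, the chain is in state $1$ at all times $1,\dots,n$. The two models then produce the same law. Hence $\mathcal R_n\gtrsim n^{-a}$.

Next, take $X$ i.i.d., with density $g_0$ in the first model and $g_0(\cdot-x_0)$ in the second. Drive $\varepsilon$ by a two-state chain with $q=n$ and $p=\eta n^{-b}$. In state $1$, emit the uniform law on $[0,x_0]$ in the first model and on $[-x_0,0]$ in the second. In state $0$, emit the density that makes the marginal equal to $f$. The sums $Z_i$ have the same law in state $1$, so the same argument gives $\mathcal R_n\gtrsim n^{-b}$.

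*Step 4: two hidden regimes.* We confine the frequencies of order $D$ of $g$ to a rare regime of $X$, and those of $f$ to a rare regime of $\varepsilon$. The parameter is then visible only while both regimes are active.

Let $0<z\le s/a$ and $1/b<z'\le\gamma/b$, with $z=s/a$ or $z'=\gamma/b$. For large $D$, put
$$M=\lceil D^{2(s-az)}\rceil,\quad p=\eta\sqrt M\,D^{-s}\asymp D^{-az},\quad r=2C_*D^{-bz'},\quad\rho=\tfrac12D^{bz'-\gamma}\le\tfrac12.$$
Thus $M=1$ or $\rho=1/2$. We use two independent refresh chains, with time scales $q=\eta p^{-1/a}\asymp D^z$ and $q'=\eta r^{-1/b}\asymp D^{z'}$.

The chain of $X$ has states $0,1,\dots,M$, with masses $1-p,p/M,\dots,p/M$. It emits $g_0$ in state $0$, and $(\psi_D+\theta_k\phi_D)(\cdot-k/D)$ in state $k$. The marginal density is
$$g_\theta=(1-p)g_0+\frac pM\sum_{k=1}^M(\psi_D+\theta_k\phi_D)(\cdot-k/D).$$
The second term has spectrum in $[-9D,9D]$. Since $\sum_k\psi(\cdot-k)$ is bounded, its squared norm is $\lesssim p^2D/M=\eta^2D^{-2\alpha}$. So (6) holds for small $\eta$. The functions $\chi_k=(p/M)\phi_D(\cdot-k/D)$ are orthogonal, and
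$$\sum_k\|\chi_k\|^2\asymp D^{-2\alpha}.\tag{26}$$

The chain of $\varepsilon$ has states $0,+1,-1$, with masses $1-r$, $r(1+\rho)/2$, $r(1-\rho)/2$. Put $G=C_*^{-1}D^\gamma f*\Phi_D$. By (24), the functions $\psi_D\pm G$ are densities. Also $r\rho G=f*\Phi_D$.

In state $\pm1$, emit $\psi_D\pm G$ conditioned on $[-x_0,x_0]$. This conditioning changes the density by $O(D^{1-N})$ in $\mathbb L_1$. In state $0$, emit the function $f_0$ that makes the marginal exactly $f$. It is a density for large $D$, because the other two states contribute $O(rD)=o(1)$ on $[-x_0,x_0]$ and nothing elsewhere. Moreover
$$\|(1-r)f_0-(f-f*\Phi_D-r\psi_D)\|_1\lesssim D^{1-N}.\tag{27}$$
By (25), all these models belong to $\mathcal P(\alpha,a,b)$.

Disjointness of spectra gives
$$g_0*G=\psi_D*G=\psi_D*\phi_D=(f-f*\Phi_D)*\phi_D=0.$$
With (27), this gives $\|f_0*\phi_D\|_1\lesssim D^{1-N}$. Given the two chains, the $Z_i$ are independent. Up to $O(D^{1-N})$ in $\mathbb L_1$, their densities are the following probability densities.

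| | error state $0$ | error state $\sigma=\pm1$ |
|---|---|---|
| signal state $0$ | $g_0*f_0$ | $g_0*\psi_D$ |
| signal state $k\ge1$ | $(\psi_D*f_0)(\cdot-k/D)$ | $(\psi_D*\psi_D+\theta_k\sigma\,\phi_D*G)(\cdot-k/D)$ |

Let $P_\theta$ be the law of the sample generated from this table. It differs from the true law by $O(nD^{1-N})$ in total variation. This tends to zero for the choices of $D$ made below.

*Step 5: distance between neighbours.* Let $\theta$ and $\theta'$ differ in coordinate $k$ only. The refresh times of the error chain cut $\{1,\dots,n\}$ into *epochs*. Let $\mathcal N_k$ be the number of epochs with nonzero error state during which the signal chain visits $k$.

If $\mathcal N_k=0$, the table entries used do not involve $\theta_k$. Hence
$$\|P_\theta-P_{\theta'}\|_{TV}\le\mathbb P(\mathcal N_k>0)\le\min\{p(1+n/q),\,r(1+n/q')\}.\tag{28}$$
In a counted epoch, the first visit to $k$ takes place at time $1$ or at a refresh time of one of the two chains. Therefore
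$$\mathbb E\mathcal N_k\le\frac{pr}M\Big(1+\frac nq+\frac n{q'}\Big).\tag{29}$$
We claim that
$$\|P_\theta-P_{\theta'}\|_{TV}\le2\rho\sqrt{\mathbb E\mathcal N_k}.\tag{30}$$
If $\rho=1/2$, this follows from the first inequality in (28).

Otherwise $M=1$. Condition on the signal chain, on the epochs, and on which epochs have a nonzero state. The signs $\sigma$ of these epochs are then i.i.d. with mean $\rho$. By the table, the sample depends on $\theta_1$ only through the $\mathcal N_1$ products $\theta_1\sigma$. Each of them contributes a Kullback divergence $\rho\ln\frac{1+\rho}{1-\rho}\le4\rho^2$. Pinsker's and Jensen's inequalities give (30).

*Step 6: conclusion.* For part 2), take $z=s/a$ and $z'=\gamma/b$, which is allowed since $\gamma>1$. Let $\kappa_1=\max\{s+s/a,\gamma+\gamma/b\}$. The right side of (28) is at most $o(1)+CnD^{-\kappa_1}$. Choose $D=(C'n)^{1/\kappa_1}$ with $C'$ large. Then neighbouring true laws are at distance at most $1/2$, and (26) gives $\mathcal R_n\gtrsim n^{-2\alpha/\kappa_1}$. With Steps 2 and 3, this proves part 2).

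For part 3), take $z=z'=z_0$, which is allowed since $bz_0>1$. By (29),
$$\rho^2\,\mathbb E\mathcal N_k\lesssim o(1)+nD^{2(bz_0-\gamma)}D^{az_0-2s}D^{-bz_0}D^{-z_0}=o(1)+nD^{-\kappa'}.$$
Choose $D=(C'n)^{1/\kappa'}$, and conclude from (30) and (26). ∎

### 4.6. Proof of Corollary 3.2

1) Let $D=n^{1/(2s+2\gamma)}$. The first three strict inequalities give $\iota>0$ such that
$$e_a^2\lesssim n^{-\iota}D^{-2s},\qquad e_b^2\lesssim n^{-\iota}D^{-2(\gamma\vee\alpha)},\qquad n^{-(a\wedge b)}\lesssim n^{-\iota}D^{-2\alpha}.$$
The fourth gives **M3**. By Corollary 3.1 and (23), it remains to bound $R_n$.

We have $2^j\asymp D_j^{2\gamma+1}$ and $D_{j+1}\le2D_j$. By (6),
$$p_{I_j}(n)^2\lesssim e_a^2D_j+e_b^2D_j^{2\gamma-2\alpha}.$$
If $D_j\ge D$, this is at most
$$Cn^{-\iota}\,\frac{2^j}n\big[(D/D_j)^{2\gamma}+(D/D_j)^{2s}\big].$$
Such a band contributes nothing to $R_n$ for large $n$. If $D_j<D$, it is at most $Cn^{-\iota}D^{-2\alpha}$. Thus $R_n=o(D^{-2\alpha})$.

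2) The first two inequalities in (7) say together that $\kappa=2(s+\gamma)$. The third says that $n^{-(a\wedge b)}\le n^{-\alpha/(s+\gamma)}$. If one of the three fails, apply part 2) of Theorem 3.2.

Suppose now that they hold, that $\gamma\ge2$ and that $a+b<1$. The second inequality gives $b/(1-b)\ge\gamma/(2s)$. Hence
$$\frac{bs}a>\frac{bs}{1-b}\ge\frac\gamma2\ge1.$$
So $bz_0=\min(bs/a,\gamma)>1$. Part 3) of Theorem 3.2 applies, with $\kappa'>2(s+\gamma)$.

3) The constant in Theorem 3.1 does not depend on the choice $w_n$. Since $2^j\ge(2\pi)^{-1}\int_{I_j}w_n$ and $|g^*|\le1$, (23) gives
$$R_n\le\int\Big((\ln n)^2\Psi_n-\frac{w_n}n\Big)_+\le(\ln n)^2e_b^2\int_{|u|\le e_b^{-1/\gamma}}\Big|\frac{g^*}{f^*}\Big|^2\lesssim(\ln n)^2(e_b^2+D_*^{-2\alpha}).$$
Let $m$ be the least index with $D_m\ge D_*$. Then $2^m/n\lesssim\Gamma(D_*)/n\lesssim(\ln n)^2D_*^{-2\alpha}$, and $m\lambda_m\lesssim\ln n$. Insert these bounds in (4) and use (22). ∎

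## 5. Appendix

The first lemma is a form of the covariance inequality of Dehling and Philipp (1982).

**Lemma 5.1.** *Let $W$ be a $\mathcal G$-measurable variable in a separable real Hilbert space, with $\|W\|\le M$. Then $\mathbb E\|\mathbb E(W|\mathcal F)-\mathbb EW\|\le CM\bar\alpha(\mathcal F,\mathcal G)$, where $C$ is universal.*

**Proof.** Let $(F_i)$ and $(G_k)$ be finite partitions in $\mathcal F$ and $\mathcal G$. Put $m_{ik}=\mathbb P(F_i\cap G_k)-\mathbb P(F_i)\mathbb P(G_k)$. For all signs $\sigma_i,\sigma_k'$, we have $|\sum m_{ik}\sigma_i\sigma'_k|\le4\bar\alpha(\mathcal F,\mathcal G)$. Grothendieck's inequality extends this bound, up to a universal factor, to $\sum m_{ik}\langle v_i,v_k'\rangle$ for vectors in the unit ball.

By approximation, $|\mathbb E\langle V,W-\mathbb EW\rangle|\le CM\bar\alpha(\mathcal F,\mathcal G)$ for every $\mathcal F$-measurable $V$ with $\|V\|\le1$. Take for $V$ the direction of $\mathbb E(W|\mathcal F)-\mathbb EW$. ∎

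The normalization in the next lemma is familiar from strong laws for mixing sequences (Rio (1995)).

**Lemma 5.2.** *Let $(W_i)$ be an adapted centred sequence in a separable real Hilbert space. Assume $\|W_i\|\le M$ and $\mathbb E\|\mathbb E(W_{i+k}|\mathcal F_i)\|\lesssim M(k+1)^{-a}$ for all $i$ and all $k\ge0$. Then, for unit vectors $v$,*
$$|\mathbb E\langle v,W_i\rangle\langle v,W_{i+k}\rangle|+|\mathbb E\langle W_i,W_{i+k}\rangle|\lesssim M^2(k+1)^{-a},$$
*and*
$$\mathbb E\Big\|\sum_{i=1}^\ell W_i\Big\|^2\lesssim M^2\ell\sum_{k=1}^\ell k^{-a},\qquad\mathbb E\Big\|\frac1\ell\sum_{i=1}^\ell W_i\Big\|\lesssim Me_a(\ell).$$

**Proof.** Conditioning on $\mathcal F_i$ gives the first bound. The second follows by summation, and it implies the third when $a\ge1$.

For $a<1$, let $h=\lceil\ell^{1/(1+a)}\rceil$ and $\tilde W_i=W_i-\mathbb E(W_i|\mathcal F_{i-h})$. The quantity $\mathbb E\langle\tilde W_i,\tilde W_{i+k}\rangle$ is zero for $k\ge h$. For $0\le k<h$, it is $O(M^2(k+1)^{-a})$, again by conditioning on $\mathcal F_i$. Hence
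$$\mathbb E\Big\|\sum_{i\le\ell}W_i\Big\|\lesssim M\sqrt{\ell h^{1-a}}+M\ell h^{-a}\lesssim M\ell^{1/(1+a)}.\qquad∎$$

**Lemma 5.3.** *Let $(\mathcal G_l)_{0\le l\le K}$ be a filtration, and let events $E_l\in\mathcal G_l$ satisfy $\mathbb E\big(\mathbb P(E_l|\mathcal G_{l-1})-\varpi\big)_+\le\zeta$. Then*
$$\mathbb P(\text{at least }k\text{ of }E_1,\dots,E_K\text{ occur})\le2^K\varpi^k+K\zeta.$$
*The hypothesis holds if $\mathbb P(E_l)\le\varpi$ and $\bar\alpha(\mathcal G_{l-1},\sigma(E_l))\le\zeta$.*

**Proof.** Take auxiliary independent uniform variables $\upsilon_l$ on $[0,1]$, and put
$$E_l'=E_l\cap\{\upsilon_l\,\mathbb P(E_l|\mathcal G_{l-1})\le\varpi\}.$$
Then $\mathbb P(E_l\setminus E_l')\le\zeta$. Given $\mathcal G_{l-1}$ and $\upsilon_1,\dots,\upsilon_{l-1}$, the event $E_l'$ has probability at most $\varpi$. So any $k$ prescribed events $E_l'$ occur together with probability at most $\varpi^k$, and a union bound gives the inequality.

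For the last assertion, use
$$\mathbb E\big(\mathbb P(E|\mathcal G)-\mathbb P(E)\big)_+=\sup_{G\in\mathcal G}\big[\mathbb P(E\cap G)-\mathbb P(E)\mathbb P(G)\big].\qquad∎$$
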